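# Short proofs of the convexity criteria for unions of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bemporad, Fukuda and Torrisi characterized the convexity of a union of polyhedra in terms of inequalities and, for polytopes, in terms of vertices. They deduced that the union of two rational polyhedra can be tested for convexity, and computed when convex, in polynomial time if both are given by inequalities or both by generators, and in strongly polynomial time if both descriptions of each are given. We give a short direct proof of each of their three characterizations. The proofs use no faces, no induction on the dimension, and no conversion between inequalities and generators. We then derive the three complexity statements, for bounded and unbounded polyhedra alike.

*Keywords:* Polyhedron; Union; Convexity; Envelope

## 1. Introduction

A convex polyhedron in $\mathbb{R}^d$ can be specified by linear inequalities (an *H-polyhedron*), by generating points and rays (a *V-polyhedron*), or by both (a *VH-polyhedron*). Passing from one description to the other may increase its size exponentially. A test for the convexity of a union should therefore work with the description at hand.

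Such tests were found by Bemporad, Fukuda and Torrisi [3]. Their main result is that, for two polyhedra, recognizing and computing a convex union takes polynomial time in the H- and V-cases and strongly polynomial time in the VH-case. It rests on two geometric criteria, Theorems 3 and 4 of [3]. A third criterion, their Theorem 5, was obtained with Finschi and concerns $k$ polytopes. In this paper we reprove all of these results. The statements and the algorithms are due to [3]; our contribution is the three proofs.

The original proofs go through the facial structure of polyhedra. For the H-criterion, [3] reduces to full dimension, shows by the Minkowski–Weyl theorem that a convex union is a polyhedron, and examines its facets. The extension to $k$ polyhedra is stated there without proof. Hébert [7, Lemma 4.10.6] proves it by a reduction to full-dimensional pieces. For Coxeter complexes, Charignon [5] proves a related statement by following a segment in general position to its exit point. For two V-polytopes, [3] introduces H-representations and selects a vertex on each of two suitable faces. For $k$ polytopes it combines Carathéodory's theorem with an induction through the facets of the convex hull.

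Bagnara, Hill and Zaffanella [1, Theorem 3.2] gave another criterion for two polyhedra, which uses both representations and yields a faster VH-algorithm. Bárány and Fukuda [2] obtained a common generalization of the two V-criteria, related to the colourful Carathéodory theorem. We do not reprove these later results. Elbassioni and Tiwary [6] showed that the recognition problem is coNP-complete when the number of polytopes is part of the input.

Each of our proofs has one idea. For H-polyhedra (Theorem 1), we fix a point outside the union and choose a point inside that shares as many of its violated inequalities as possible. This handles any number of polyhedra, of any dimensions. For two V-polyhedra (Lemma 1 and Theorem 2), we observe that the property "the open segment $(p,q)$ meets the union" passes from generators to their combinations, one endpoint at a time. No hyperplane occurs in this argument. For $k$ polytopes (Theorem 3), a single linear dependence replaces the induction. The criteria are proved in Sections 3 and 5, and the complexity statements in Sections 4, 6 and 7.

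## 2. Preliminaries on convex polyhedra

We write $[p,q]$ for the closed segment and
$$(p,q)=\{(1-s)p+sq:\ 0<s<1\}$$
for the open one, so that $(p,p)=\{p\}$. A *constraint* is an affine function $f$, standing for the inequality $f(x)\le 0$. A point $x$ *violates* $f$ if $f(x)>0$, and $f$ is *valid* for a set if no point of the set violates it.

An H-polyhedron is the solution set of a given finite list of constraints. A V-polyhedron is a set $\operatorname{conv}(V)+\operatorname{cone}(R)$ with given finite sets $V$ and $R$, where $\operatorname{cone}$ denotes the set of nonnegative combinations. It is a V-polytope if $R=\emptyset$. Representations may be redundant.

We use three textbook facts [9]:

- Finitely generated cones are closed.
- If $x$ lies outside a polytope, some constraint valid for the polytope is violated by $x$. This is needed only in Theorem 3.
- Rational linear programs (LPs) can be solved in polynomial time. In all statements about algorithms, the input is rational.

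## 3. Key theorem for H-polyhedra

Let $P_1,\dots,P_k$ be H-polyhedra, $k\ge1$, and let $K$ be their union. Their *envelope* $E$ is the polyhedron defined by those of the given constraints that are valid for $K$. Thus $E$ is convex and $K\subseteq E$.

**Theorem 1** ([3, Theorem 3 and Remark 1]). *$K$ is convex if and only if $K=E$.*

**Proof.** Let $K$ be convex, let $x\notin K$, and let $F$ be the set of given constraints violated by $x$. It suffices to find a member of $F$ that is valid for $K$. If $K=\emptyset$, any member will do.

Otherwise choose $y\in K$ violating as many members of $F$ as possible, say $y\in P_i$. Let $z$ be the last point of $P_i$ on the segment from $y$ to $x$. Some constraint $g$ of $P_i$ satisfies $g(z)=0<g(x)$, so $g\in F$. The members of $F$ violated by $y$ are positive on all of $[y,x]$. Hence they are violated by $z$, and $g$ is not among them. If a point $p\in K$ violated $g$, a small step from $z$ towards $p$ would give a point of $K$ violating all of them and $g$ as well, contrary to the choice of $y$. So $g$ is valid for $K$. □

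**Remark 1.** Counting separating hyperplanes is the usual way to measure distance between the chambers of an arrangement [4, Section 4.2], and the choice of $y$ adapts this idea. Exit points of segments appear in [1,3,5], and a step from a tight point towards a violating point appears in [1, Lemma 3.1]. It is the extremal choice of $y$ that makes dimension and general position arguments unnecessary.

## 4. Algorithm for H-polyhedra

Let $P$ and $Q$ have $m_1$ and $m_2$ constraints. The following is essentially Algorithm 4.1 of [3].

**Algorithm 4.1.**

1. Using one LP per constraint, discard the constraints of each polyhedron that are not valid for the other. The remaining ones define $E$.
2. For each discarded constraint $f$ of $P$ and each discarded constraint $g$ of $Q$, maximize $\varepsilon$ subject to
$$x\in E,\qquad f(x)\ge\varepsilon,\qquad g(x)\ge\varepsilon,\qquad \varepsilon\le1.$$
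3. If some LP in step 2 has a positive optimum, **return** nonconvex. Otherwise **return** $E$.

**Proposition 1.** *Algorithm 4.1 decides whether $P\cup Q$ is convex, and if so returns an H-representation of it, in polynomial time.*

**Proof.** A point of $E$ lies outside $P\cup Q$ exactly when it violates a discarded constraint of each polyhedron. So the algorithm tests whether $E=P\cup Q$, and Theorem 1 applies. It solves at most $m_1+m_2+m_1m_2$ LPs of polynomial size. □

Replacing pairs by $k$-tuples gives a polynomial algorithm for every fixed number $k$ of H-polyhedra.

## 5. Key theorems for V-polyhedra

We begin with cones, which will cover both polytopes and unbounded polyhedra.

**Lemma 1.** *Let $C=\operatorname{cone}(G)$ and $D=\operatorname{cone}(H)$, where $G,H\subseteq\mathbb{R}^n$ are finite. If $(g,h)$ meets $C\cup D$ for all $g\in G$ and $h\in H$, then $C\cup D$ is convex.*

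**Proof.** Write $p\sim q$ if $(p,q)$ meets $C\cup D$, that is, if $p+tq\in C\cup D$ for some $t>0$.

For fixed $q\in D$, the set $\{p\in C: p\sim q\}$ contains $0$ and is closed under positive scaling. It is also closed under addition. Indeed, let $p,p'\in C$, and let $p+tq$ and $p'+t'q$ lie in $C\cup D$, with $t,t'>0$. Then one of
$$(p+tq)+p',\qquad p+(p'+t'q),\qquad (p+tq)+(p'+t'q) \tag{1}$$
is a sum of two vectors of $C$ or of two vectors of $D$, so $p+p'\sim q$.

Taking $q=h\in H$, we obtain $p\sim h$ for all $p\in C$. The same argument with the cones exchanged now gives $p\sim q$ for all $p\in C$ and $q\in D$.

If the closed set $C\cup D$ were not convex, it would contain the endpoints of an open segment disjoint from it. These endpoints cannot lie in the same cone, and we have just excluded that one lies in $C$ and the other in $D$. □

**Theorem 2** ([3, Theorem 4]). *For V-polytopes $P=\operatorname{conv}(V)$ and $Q=\operatorname{conv}(W)$, the following are equivalent:*

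(a) *$P\cup Q$ is convex;*

(b) *$[v,w]\subseteq P\cup Q$ for all $v\in V$, $w\in W$;*

(c) *$(v,w)$ meets $P\cup Q$ for all $v\in V$, $w\in W$.*

**Proof.** Clearly (a) ⇒ (b) ⇒ (c). Given (c), apply Lemma 1 to $G=V\times\{1\}$ and $H=W\times\{1\}$. The section of the convex set $C\cup D$ at height $1$ is $P\cup Q$, which gives (a). □

**Remark 2.** Geometrically, (1) is the crossbar property of a triangle. The last step of Lemma 1 is the linear case of Menger's betweenness criterion for convexity [8].

We turn to $k$ polytopes. We keep from [3] the idea of moving an uncovered point within $k$ separating halfspaces. The move is made in its coefficients, by the elimination step familiar from the proof of Carathéodory's theorem.

**Theorem 3** ([3, Theorem 5]). *Let $V_1,\dots,V_k\subseteq\mathbb{R}^d$ be finite, $k\ge 1$, and put $V=\bigcup_iV_i$ and $K=\bigcup_i\operatorname{conv}(V_i)$. Then $K$ is convex if and only if $\operatorname{conv}(S)\subseteq K$ for every $S\subseteq V$ with $|S|\le k$.*

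**Proof.** Necessity is clear. If $K$ is not convex, then $\operatorname{conv}(V)\not\subseteq K$. Take a smallest $S\subseteq V$ having a convex combination $x=\sum_{v\in S}\lambda_vv$ outside $K$, and suppose that $|S|>k$.

For each $i$, choose a constraint $f_i$ that is valid for $\operatorname{conv}(V_i)$ and violated by $x$. The $k$ homogeneous equations
$$\sum_{v\in S}\mu_v=0,\qquad \sum_{v\in S}\mu_vf_i(v)=0\quad(1\le i<k)$$
have a solution $\mu\ne0$. Choose its sign so that $\sum_v\mu_vf_k(v)\ge0$. Some $\mu_v$ is negative, so there is a largest $t\ge0$ with $\lambda+t\mu\ge0$. Then $x'=\sum_v(\lambda_v+t\mu_v)v$ is a convex combination of a proper subset of $S$, and $f_i(x')\ge f_i(x)>0$ for all $i$. Thus $x'\notin K$, contrary to the choice of $S$. □

## 6. Algorithm for V-polyhedra

Let $P=\operatorname{conv}(V)+\operatorname{cone}(R)$ and $Q=\operatorname{conv}(W)+\operatorname{cone}(S)$. If $V$ or $W$ is empty, the union is the other polyhedron, so we assume from now on that both are nonempty. We use the standard homogenization
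$$G=(V\times\{1\})\cup(R\times\{0\}),\qquad H=(W\times\{1\})\cup(S\times\{0\}),$$
and put $C=\operatorname{cone}(G)$, $D=\operatorname{cone}(H)$, $n_1=|G|$ and $n_2=|H|$.

The section of $C$ at height $1$ is $P$. Moreover, $C$ is the closure of the set of positive multiples of points of $P\times\{1\}$, because each $c\in C$ is the limit of $c+\varepsilon u$ with $u\in P\times\{1\}$ and $\varepsilon\downarrow0$. The same two statements hold for $D$ and $Q$, and hence for $C\cup D$ and $P\cup Q$. Therefore
$$P\cup Q\text{ is convex}\iff C\cup D\text{ is convex}. \tag{2}$$

For polytopes, the next algorithm is the midpoint test of [3, Algorithm 6.2].

**Algorithm 6.1.**

1. For all $g\in G$ and $h\in H$, test whether $g+h\in C$ and whether $g+h\in D$.
2. If both tests fail for some pair, **return** nonconvex. Otherwise **return** $(V\cup W,\,R\cup S)$.

**Proposition 2.** *Algorithm 6.1 decides whether $P\cup Q$ is convex, and if so returns a V-representation of it, in polynomial time.*

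**Proof.** If $C\cup D$ is convex, it is a convex cone and contains every $g+h$. The converse follows from Lemma 1, so the decision is correct by (2). In the convex case $C\cup D=\operatorname{cone}(G\cup H)$, and taking sections at height $1$ gives
$$P\cup Q=\operatorname{conv}(V\cup W)+\operatorname{cone}(R\cup S).$$
Step 1 consists of $2n_1n_2$ LP feasibility problems of polynomial size. □

## 7. Algorithm for VH-polyhedra

We keep the notation of Section 6. Suppose that we also know representations $P=\{x:Ax\le\alpha\}$ and $Q=\{x:Bx\le\beta\}$, with $m_1$ and $m_2$ rows. The limit argument preceding (2) shows that a vector with components $x\in\mathbb{R}^d$ and $t\ge0$ lies in $C$ exactly when $Ax\le t\alpha$, and in $D$ exactly when $Bx\le t\beta$. As in [3, Algorithm 7.1], substitution can now replace linear programming.

**Algorithm 7.1.**

1. Run Algorithm 6.1, testing membership by these inequalities. Stop if it returns nonconvex.
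2. Keep a row $a^{\mathrm T}x\le b$ of $P$ if $a^{\mathrm T}w\le b$ for all $w\in W$ and $a^{\mathrm T}s\le0$ for all $s\in S$. Treat the rows of $Q$ symmetrically.
3. **Return** the rows kept, together with $(V\cup W,\,R\cup S)$.

**Proposition 3.** *Algorithm 7.1 decides whether $P\cup Q$ is convex, and if so returns both representations of it. It is strongly polynomial and uses $O(n_1n_2d(m_1+m_2))$ arithmetic operations.*

**Proof.** Step 2 computes the envelope, so correctness follows from Theorem 1 and Proposition 2. Step 1 costs $O(d(m_1+m_2))$ operations per pair, and step 2 costs $O(d(m_1n_2+m_2n_1))$ in total. Every intermediate number is a sum of $O(d)$ products of at most two input numbers, and so has polynomial size. □

**Remark 3.** Removing redundancy from the output is a standard task on the single polyhedron $K=P\cup Q$. In the H- and V-cases, one examines the inequalities or generators in turn, with one LP each. For VH-polytopes, strongly polynomial rank computations suffice [9, Section 3.3 and Chapter 8]. A listed point is a vertex exactly when the normals of the inequalities tight at it have rank $d$. A listed inequality determines a facet exactly when the listed points at which it is tight have an affine hull of dimension $\dim K-1$.

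## References

[1] R. Bagnara, P.M. Hill, E. Zaffanella, Exact join detection for convex polyhedra and other numerical abstractions, Comput. Geom. 43 (2010) 453–473; arXiv:0904.1783.

[2] I. Bárány, K. Fukuda, A case when the union of polytopes is convex, Linear Algebra Appl. 397 (2005) 381–388.

[3] A. Bemporad, K. Fukuda, F.D. Torrisi, Convexity recognition of the union of polyhedra, Comput. Geom. 18 (2001) 141–154.

[4] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G.M. Ziegler, Oriented Matroids, 2nd ed., Cambridge University Press, 1999.

[5] C. Charignon, Compactifications polygonales d'un immeuble affine, arXiv:0903.0502, 2009.

[6] K. Elbassioni, H.R. Tiwary, On a cone covering problem, Comput. Geom. 44 (2011) 129–134.

[7] A. Hébert, Masures associated with split Kac–Moody groups over valued fields, arXiv:2604.15943, 2026.

[8] K. Menger, Untersuchungen über allgemeine Metrik, Math. Ann. 100 (1928) 75–163.

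[9] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
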